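\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Alw}{\mathsf{G}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Unf}{\mathrm{Unf}}
\newcommand{\won}{\mathsf{won}}
\newcommand{\lost}{\mathsf{lost}}

\begin{document}
\title{Computable ocLTL: Safety and Guarantee Synthesis\\ over the Sentences of Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when an $\mathsf{ocLTL}$ specification can be implemented by a Turing machine whose inputs and outputs are sentences of an undecidable theory. For the Lindenbaum-Tarski algebra of any consistent computably enumerable theory that interprets Robinson arithmetic, we decide this for safety specifications $\Alw\alpha$ and guarantee specifications $\Ev\alpha$, where $\alpha$ is a past formula, and we synthesize the machine. The conjunction or disjunction of one specification of each kind already makes the problem undecidable. No algorithm for the guarantee case is provably total in Peano arithmetic. The safety algorithm and the undecidability also hold for the ordered computable reals.
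\end{abstract}

\section{Introduction}

Synthesis procedures for temporal specifications over infinite data \cite{EFK21,BP22,RS23} assume that a controller can evaluate predicates on the values it reads. Asor \cite{Asor26} gives such a procedure for $\mathsf{ocLTL}$, which is LTL with past operators and bounded lookback over an $\omega$-categorical structure. In his main application the data are sentences, taken as elements of a Lindenbaum-Tarski algebra (LTA), so that a system can screen the commands it is sent. His programs compute the type of each tuple they see. For sentences this is a consistency test, which is unavailable once the logic contains arithmetic.

Some specifications survive this and others do not. Both
\begin{equation}\label{eq:ex}
\Alw\left(x\neq0\to0<y<x\right)\qquad\text{and}\qquad\Alw\left(y\neq0\wedge\left(x\neq0\to y\leq x\right)\right)
\end{equation}
are realizable in the sense of \cite{Asor26}. Over Peano arithmetic (PA) the first is implemented by Rosser's construction, which strengthens a sentence without finding out whether it is consistent. No Turing machine implements the second. We determine when the two situations can be told apart mechanically. Take the LTA of a consistent computably enumerable (c.e.) theory that interprets Robinson arithmetic, and let $\alpha,\beta$ range over past formulas.
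\begin{enumerate}
\item It is decidable whether some Turing machine realizes $\Alw\alpha$, and likewise $\Ev\alpha$. If one does, we can construct it (Corollary~\ref{cor:lta}).
\item The same question is undecidable for $\Alw\alpha\wedge\Ev\beta$ and for $\Alw\alpha\vee\Ev\beta$ (Theorem~\ref{thm:undec}). So decidability stops exactly at the first level of the temporal hierarchy of \cite{MP90}.
\item PA does not prove the totality of any algorithm for the case $\Ev\alpha$ (Theorem~\ref{thm:eps}).
\end{enumerate}
The machines are unrestricted: they may inspect syntax, search for proofs, and refer to their own code. The main step shows that, for $\Alw\alpha$ and $\Ev\alpha$, all they can achieve is captured by monotone labellings of finite forests. Kruskal's theorem then gives the algorithms.

\section{Preliminaries}

Throughout, $\M$ is a countable $\omega$-categorical structure and $T_k$ is the finite set of its complete $k$-types. We write $\tau|_I$ for the restriction of a type to a list $I$ of its variables. We assume that the sets $T_k$, the restrictions, and the set of types containing a given formula can be computed. This concerns only the theory of $\M$. The next definition says how its elements are given. All c.e.\ sets are passed to algorithms by their indices.

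\begin{defn}[Semi-effective presentation]\label{def:pres}
A \emph{semi-effective presentation} of $\M$ consists of a set $N\subseteq\mathbb{N}$ of \emph{names}, a map from $N$ onto $\M$, and uniformly computable partial orders $\sqsubseteq$ on the sets $T_k$, such that restrictions are monotone and the following hold.
\begin{itemize}
\item[(O)] There is a c.e.\ relation ``$\tau$ is \emph{observed} of $\bar a$'' which, for tuples of names, holds iff $\tau\sqsubseteq\tp(\bar a)$.
\item[(E)] There is a total computable function $\ext$ with the following property. Let $\bar a\in N^k$, $k\geq0$, and let $e$ be an index of a nonempty c.e.\ chain $C\subseteq T_{k+1}$ with $(\max C)|_{1,\dots,k}=\tp(\bar a)$. Then $b=\ext(\bar a,e)$ is a name and $\tp(\bar a,b)=\max C$.
\end{itemize}
The presentation is \emph{total} if $N=\mathbb{N}$, and \emph{proper} if $\tau\sqsubset\tau'$ for some two types.
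\end{defn}

Thus types can be approximated from below, and a witness can be produced before we know which type we want it to have. Applying (E) one coordinate at a time gives the same statement for a tuple in place of $b$, and we use it in that form. When $\sqsubseteq$ is equality, types and witnesses are computable, as assumed in \cite{Asor26}. Section~\ref{sec:app} gives proper presentations for sentences and for reals. Until then we fix an arbitrary semi-effective presentation.

\begin{defn}[Forests]
A \emph{forest} is a finite labelled poset in which the elements below any node form a chain. A \emph{tree} is a forest with a least element. The \emph{cone} of $v$ is $\{u\mid u\geq v\}$. A \emph{homomorphism} of labelled posets is a monotone label-preserving map, and $A\preceq B$ means that there is one from $A$ to $B$. The \emph{unfolding} $\Unf(P)$ of a finite labelled poset $P$ is the forest of its nonempty chains, ordered by end-extension, each labelled like its top element.
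\end{defn}

We use two known results. In both, the set of labels is finite.

\begin{thm}[Kruskal \cite{Kru60}]\label{thm:kru}
Every infinite sequence of forests has $i<j$ with $A_i\preceq A_j$. Hence every upward closed class of forests is the upward closure of a finite set.
\end{thm}

\begin{thm}[\cite{TW68,CW98,Wal02}]\label{thm:mso}
The monadic second-order (MSO) theory of forests is decidable. From an MSO sentence $\psi$ one can compute an MSO sentence $\psi'$ such that $\Unf(P)\models\psi$ iff $P\models\psi'$, for all finite labelled posets $P$.
\end{thm}

\section{Computable $\mathsf{ocLTL}(\M)$}

\subsection{Specifications and Programs}

We use the logic of \cite{Asor26}. There are $s$ input streams, $s$ output streams, and a lookback $\ell$, all three given with the specification. The atoms are first-order formulas about the inputs and outputs at the current step and the $\ell$ previous steps. They are false before time $\ell$. Atoms are combined by Boolean connectives and the operators $\mathsf{X},\mathsf{U},\mathsf{Y},\mathsf{S}$ with their usual meaning. A \emph{past formula} $\alpha$ contains neither $\mathsf{X}$ nor $\mathsf{U}$. Following \cite{MP90}, we call $\Alw\alpha$ a \emph{safety} specification and $\Ev\alpha$ a \emph{guarantee} specification.

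\begin{defn}
A \emph{history} is a finite sequence of $s$-tuples of names. A \emph{program} is a partial computable function $\Pi$ that maps every nonempty history to an $s$-tuple of names, its current output. It \emph{realizes} $\varphi$ if, on every infinite sequence of input names, the resulting trace satisfies $\varphi$ at time $0$. In that case $\varphi$ is \emph{computably realizable}.
\end{defn}

\begin{rem}
The input sequence need not be computable. A program may treat two names of the same element differently, as a program that reads sentences normally does.
\end{rem}

\subsection{States}

Fix a specification $\Alw\alpha$ or $\Ev\alpha$. Write $x,y$ for the current tuples of inputs and outputs, and $m$ for the \emph{memory}, which is the tuple of the $k=2s\ell$ previous values. Before time $\ell$ we pad $m$ with fixed names of known type, which (E) provides.

A deterministic finite automaton reading the types $\tp(m,x,y)$ evaluates $\alpha$. Its state $q$ records the truth values of the subformulas, the time up to $\ell$, and the type $\mathrm{mem}(q)$ of the memory. It also records whether $\alpha$ has been false (for safety) or true (for guarantee) at some step so far, in which case $q$ is \emph{marked}. We write $q\cdot\tau$ for the transitions. Given a program, $q(h)$ is the state after the history $h$.

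\section{Realizability}

A program does not know $q(h)$. We describe what it does know by a forest $A$ in which each node $u$ is labelled by a state $q_u$: the program can enumerate a chain in $A$ whose top is labelled $q(h)$, but cannot tell when the top has appeared. One time step changes $A$ as follows.
\begin{enumerate}
\item The input is added. Order the set
\[
A^{\otimes}=\left\{(u,\sigma)\in A\times T_{k+s}\ \middle|\ \sigma|_m=\mathrm{mem}(q_u)\right\}
\]
componentwise, and label $(u,\sigma)$ by $(q_u,\sigma)$.
\item The order of discovery is recorded: $A^{+}=\Unf(A^{\otimes})$.
\item The output is chosen. A \emph{response} to $A$ is a monotone map $\lambda:A^{+}\to T_{k+2s}$ such that $\lambda(v)|_{m,x}=\sigma$ whenever the chain $v$ has top $(u,\sigma)$.
\item The \emph{successor} $A^{\lambda}$ is $A^{+}$ with each such $v$ relabelled by $q_u\cdot\lambda(v)$. For a guarantee specification we also delete the marked nodes.
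\end{enumerate}
A \emph{path} is a sequence of forests, each a successor of the previous one. It is \emph{safe} if none of them has a marked node. Let $A_0$ be a single node labelled by the initial state.

Every forest has finitely many successors, and the empty forest is its own successor. Responses on different components are independent. So a forest has a safe path of $n$ steps iff all its components do, and it can reach the empty forest iff all its components can.

\begin{prop}[Monotonicity]\label{prop:mono}
If $A\preceq B$ and $B'$ is a successor of $B$, then $A$ has a successor $A'\preceq B'$.
\end{prop}

\begin{proof}
A homomorphism $f:A\to B$ gives a homomorphism $(u,\sigma)\mapsto(f(u),\sigma)$ from $A^{\otimes}$ to $B^{\otimes}$. Taking images of chains gives a homomorphism $f^{+}:A^{+}\to B^{+}$. If $B'=B^{\lambda}$, then $\lambda\circ f^{+}$ is a response to $A$, and $f^{+}$ preserves the new labels. In particular it sends unmarked nodes to unmarked nodes.
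\end{proof}

\begin{prop}\label{prop:dec}
For a guarantee specification, it is decidable whether a given forest can reach the empty forest. For a safety specification, it is decidable whether $A_0$ has an infinite safe path, and if so we can find an algorithm that generates one together with its responses.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:mono}, no forest on a shortest path to the empty forest is $\preceq$ a later one. By Theorem~\ref{thm:kru} and K\"onig's lemma, only finitely many paths from a given forest have this property. We list them all.

For safety, let $\mathcal{B}$ be a finite set of forests and let $I$ be the class of forests $A$ with $B\not\preceq A$ for all $B\in\mathcal{B}$. Call $\mathcal{B}$ a \emph{certificate} if $A_0\in I$, no member of $I$ has a marked node, and every member of $I$ has a successor in $I$. A certificate generates an infinite safe path: always take the first successor in $I$. Conversely, the forests with no infinite safe path form an upward closed class by Proposition~\ref{prop:mono}. If $A_0$ is outside this class, a finite basis of it is a certificate.

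Being a certificate is decidable. For fixed $B$, the condition $B\preceq A$ is first-order in $A$. So ``$A^{\lambda}\in I$ for some response $\lambda$'' is an MSO property of $A^{+}$. Theorem~\ref{thm:mso} turns it into an MSO property of $A^{\otimes}$, hence of $A$, since a subset of $A^{\otimes}$ is a tuple of $|T_{k+s}|$ subsets of $A$. The conditions on $\mathcal{B}$ are therefore questions about the MSO theory of forests.

Now search in parallel for a certificate and for an $n$ such that $A_0$ has no safe path of $n$ steps. By K\"onig's lemma exactly one search succeeds.
\end{proof}

It remains to show that no program does better than the forests. A program may read its input as code, so we cannot extract a response by trying it on sample inputs. We use inputs that watch the program instead.

\begin{defn}[Guess]
Fix a program $\Pi$. A \emph{guess} on a forest $A$ is a uniformly c.e.\ family of nonempty chains $g(h)\subseteq A$, where $h$ ranges over all finite sequences of $s$-tuples of numbers. It is \emph{right at} $h$ if $h$ is a history and $\max g(h)$ is labelled $q(h)$.
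\end{defn}

\begin{prop}[Diagonalization]\label{prop:diag}
Given a tree $A$ and a uniformly c.e.\ family $g_{\lambda}$ for each response $\lambda$, we can compute a guess $g$ on $A$ with the following property. If each $g_{\lambda}$ is a guess on $A^{\lambda}$ and $g$ is right at $h$, then some $g_{\lambda}$ is right at some one-step extension $hx$.
\end{prop}

\begin{proof}
Given $h$ and a tuple $x$ of numbers, run $\Pi$ to find the memory $m$ after $h$ and the output $y=\Pi(hx)$. If a computation diverges, whatever depends on it never happens.

Let $v\in A^{+}$. A response $\lambda$ \emph{reaches} $v$ if $g_{\lambda}(hx)$ meets the cone of $v$. A \emph{partial response at} $v$ is a map $\kappa$ on the cone of $v$ with the two properties required of a response. It is \emph{refuted} if some $\tau\not\sqsubseteq\kappa(v)$ is observed of $(m,x,y)$. Call $v$ \emph{ready} if every partial response at $v$ is refuted or extends to a response that reaches $v$. Readiness is a c.e.\ condition on $h,x,v$.

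Define a walk in $A^{+}$. It waits until a minimal node is found ready and goes there. After that, whenever a child of its current node is found ready, it goes to that child. The walk builds a chain of pairs $(u,\sigma)$. Let $C(h,x)$ be the chain of their second components. By the recursion theorem we can choose, computably in $h$, an index $e$ of $C(h,\ext(m,e))$. Put $x=\ext(m,e)$. Let $g(h)$ consist of the root of $A$ and the first components of the pairs, for this $x$. Then $g$ is a guess whatever the families $g_{\lambda}$ are.

Now assume that they are guesses and that $g$ is right at $h$. We first show that the walk starts. Otherwise each minimal node $w$ has a partial response none of whose extensions reaches $w$. The union of these is a response $\lambda$ that reaches no minimal node, although $g_{\lambda}(hx)$ is nonempty.

Let $v$ be the last node of the walk and $(u,\sigma)$ its top. Since $g$ is right at $h$, we have $q_u=q(h)$, so $\sigma|_m=\tp(m)$. By (E), $x$ is a tuple of names and $\tp(m,x)=\sigma$. Hence $y$ is a tuple of names. Put $\tau^{*}=\tp(m,x,y)$.

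No child $w$ of $v$ is ready. So each has an unrefuted partial response $\kappa_w$ none of whose extensions reaches $w$. As $\tau^{*}$ is observed, $\tau^{*}\sqsubseteq\kappa_w(w)$. The maps $\kappa_w$, together with $v\mapsto\tau^{*}$, therefore form a partial response at $v$. By (O) it is unrefuted. Since $v$ is ready, it extends to a response $\lambda$ that reaches $v$. This $\lambda$ reaches no child of $v$, so $\max g_{\lambda}(hx)=v$. The label of $v$ in $A^{\lambda}$ is $q_u\cdot\tau^{*}=q(hx)$.
\end{proof}

\begin{thm}[Computable realizability]\label{thm:main}
A safety specification is computably realizable iff $A_0$ has an infinite safe path. If the presentation is total, a guarantee specification is computably realizable iff $A_0$ can reach the empty forest.
\end{thm}

\begin{proof}
Suppose a path $A_0,A_1,\dots$ of the stated kind exists. By Proposition~\ref{prop:dec} we can compute one, with responses $\lambda_0,\lambda_1,\dots$. The program keeps an index of a c.e.\ chain $C_t\subseteq A_t$. The invariant is that, as long as the true state is unmarked, it labels $\max C_t$. We start with $C_0=A_0$.

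On input $x$, consider the c.e.\ set of pairs $(u,\sigma)\in A_t^{\otimes}$ such that $u\in C_t$ and $\sigma$ is observed of $(m,x)$. Its greatest element is $(\max C_t,\tp(m,x))$. Enumerate the set, keeping the first pair and every pair strictly above the last one kept. The nonempty initial segments of the kept sequence form a c.e.\ chain $D\subseteq A_t^{+}$, and the top of $\max D$ is that greatest element. So $\lambda_t(D)$ is a c.e.\ chain of types whose maximum restricts to $\tp(m,x)$. The program computes an index $e$ of this chain, without running the enumeration, and outputs $y=\ext((m,x),e)$. By (E), $\tp(m,x,y)=\lambda_t(\max D)$, so the true state is the new label of $\max D$. Put $C_{t+1}=D\cap A_{t+1}$.

For safety, the true state is thus never marked. For guarantee, it must be marked by the time $A_t$ is empty. Outputs after it becomes marked are irrelevant, and they are names by totality.

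For the converse, fix a program. Consider safety first. We claim that a forest with no safe path of $n$ steps has a guess $g$ such that, whenever $g$ is right at $h$, some history extending $h$ has a marked state. Pass to a component with no safe path of $n$ steps. If it has a marked node, guess that node. Otherwise $n>0$ and none of its successors has a safe path of $n-1$ steps, so induction and Proposition~\ref{prop:diag} give $g$. If $A_0$ has no infinite safe path, K\"onig's lemma makes the claim applicable to $A_0$. Every guess on $A_0$ is right at the empty history, so the program fails.

For guarantee, let $\mathcal{L}$ be the set of trees with no marked node that cannot reach the empty forest, and suppose $A_0\in\mathcal{L}$. This set is decidable by Proposition~\ref{prop:dec}. Every successor $A^{\lambda}$ of a member $A$ has a component $c(A,\lambda)$ in $\mathcal{L}$, and we can compute one. By the recursion theorem there is a uniformly c.e.\ family $(g_A)_{A\in\mathcal{L}}$ in which $g_A$ is the result of Proposition~\ref{prop:diag} applied to the families $g_{c(A,\lambda)}$. That result is always a guess, so all the $g_A$ are guesses. Now $g_{A_0}$ is right at the empty history, and if some $g_A$ is right at $h$ then some $g_{A'}$ is right at some $hx$. This gives an infinite input sequence along which no state is marked, so the program fails.
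\end{proof}

Together with Proposition~\ref{prop:dec} this gives:

\begin{cor}\label{cor:dec}
Computable realizability is decidable for safety specifications over every semi-effective presentation, and for guarantee specifications over every total one. In both cases a realizing program can be constructed when it exists.
\end{cor}

\section{Lower Bounds}

In this section the presentation is proper and $\ell=0$. Fix $\tau\sqsubset\tau'$ in some $T_j$. A \emph{flag} is a block of $j$ streams. It is \emph{up} if its type is $\sqsupseteq\tau'$, and \emph{down} otherwise. Being up is expressed by an atom, and it is c.e.\ by (O). Conversely, given a c.e.\ event, we can compute names for a flag that is up iff the event occurs: apply (E) to the chain that contains $\tau$, and also $\tau'$ if the event occurs.

\subsection{Flag Machines}

Give each time $t$ two Boolean variables $a_t,a'_t$. A \emph{scenario} assigns $1$ to finitely many variables and $0$ to the rest. Scenarios are ordered pointwise, with least element $\mathbf{0}$.

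A \emph{flag machine} has a finite transition graph with an initial state, finitely many \emph{registers} $R_i$, and finitely many \emph{regions} $B_i$. A register holds a function from scenarios to a finite alphabet, initially constant. A region holds a downward closed set of scenarios, initially all of them. Each transition carries one of three instructions.
\begin{enumerate}
\item \emph{Set.} Depending on the values of $a_t,a'_t$, where $t$ is the current time, each $R_i$ is kept, overwritten by a constant, or overwritten by the old value of some $R_{i'}$ with $i'<i$.
\item $B:=\Diamond\theta$. Here $\theta$ is built by $\wedge,\vee$ from truth values, regions, and atoms $R_i=c$. The set $\Diamond\theta$ is the downward closure of the set where $\theta$ holds.
\item \emph{Test} $B$. This blocks if $\mathbf{0}\notin B$, that is, if $B$ is empty.
\end{enumerate}
A \emph{run} is a path from the initial state on which no test blocks. At each moment the contents depend on finitely many variables and can be computed from the path.

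We turn a machine into rules for a \emph{play} over $\M$. The inputs are two flags $a,a'$ and one \emph{selector} flag for each transition. The output is a flag $y$. In a play, each register has a single \emph{actual} value, updated by the selected instructions with up read as $1$. Each region has an actual truth value, initially true. The instruction $B:=\Diamond\theta$ makes $B$ actually true iff $y$ is down. The play is decided at the first step where one of these rules applies, tried in order:
\begin{itemize}
\item[(R1)] If the selectors that are up do not name exactly one transition, continuing the path so far, it is \emph{won}.
\item[(R2)] At $B:=\Diamond\theta$, if $y$ is up and $\theta$ is actually true, it is \emph{lost}.
\item[(R3)] At a test of $B$, if $y$ is down, it is lost when $B$ is actually true and won otherwise.
\end{itemize}
An actual value is the one written by the last overwrite, or the initial one if there was none. It is therefore expressible with $\mathsf{S}$ and $\mathsf{Y}$, for registers by induction on $i$. So there are past formulas $\won$ and $\lost$ saying that the play has been decided in the respective way.

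\begin{prop}[Simulation]\label{prop:sim}
(a) Some program never loses, and wins as soon as the selected transitions cease to form a run. (b) For every program and every computable run, finite or infinite, there is an input sequence that selects this run and on which the play is not won at any step of the run.
\end{prop}

\begin{proof}
(a) We describe the event that puts $y$ up at time $t$. First search for a selector that is up at each time $\leq t$, and compute the contents along the resulting path. At $B:=\Diamond\theta$, the event is that the scenario given by the input flags so far lies outside $\Diamond\theta$. This is a monotone condition on finitely many flags, hence c.e. At a test, the event is that the test does not block. Until the play is decided, the actual values are the contents evaluated at the input scenario. So (R2) never applies, and (R3) applies exactly at a blocked test, with a win.

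(b) The selectors follow the run. The flags $a_t,a'_t$ are raised by the following process. By the recursion theorem the process knows the input names it is defining, so it can compute the program's outputs and observe which are up.

The process keeps the scenario $p$ of flags raised so far, initially $\mathbf{0}$. A step with instruction $B:=\Diamond\theta$ is \emph{suspect} if $y$ is up there although $p\in\Diamond\theta$. The process searches for a suspect step that precedes all the steps it has already treated, and such that $y$ is up at all earlier tests. It \emph{treats} this step by raising finitely many flags, moving to a scenario above $p$ at which that step's $\theta$ holds. Then it searches again.

Only finitely many steps are treated. Let $p$ be the final scenario. If $y$ is up at every test, the play is not won during the run. Otherwise let $t$ be the last step treated or, if there is none, the first test at which $y$ is down. Before $t$, all tests have $y$ up and no step is suspect. So the play is not won before $t$. On entering step $t$, the actual registers are the contents at $p$, and every region containing $p$ is actually true. If $t$ was treated, its $\theta$ is actually true and $y$ is up. If not, then $p=\mathbf{0}$, the tested region is actually true, and $y$ is down. In both cases the play is lost by time $t$.
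\end{proof}

\subsection{Channels}

A \emph{lossy channel system} is a finite automaton that sends and receives letters through FIFO queues from which letters may disappear. Reachability of a control state in such systems is not multiply recursive \cite{CS08}.

One register $R$ and one region $B$ implement a queue. Initially $R=\#$. To \emph{write} $c$, overwrite $R$ by $c$ if $a_t=0$, and keep it otherwise. To \emph{seek} $c$, execute $B:=\Diamond(B\wedge R=c)$ and test $B$.

Let $c_0=\#$, and let $c_1,\dots,c_n$ be the letters written so far. Let $\mathrm{pos}(p)$ be the largest $j$ whose variable is $0$ in $p$, or $0$ if there is none. Then $R(p)=c_{\mathrm{pos}(p)}$, and $\mathrm{pos}$ is antitone. Let $p_j$ assign $1$ exactly to the variables of $c_{j+1},\dots,c_n$. We maintain a \emph{front} $i\leq n$, initially $0$, such that
\[
p_i,\dots,p_n\in B\qquad\text{and}\qquad\mathrm{pos}(p)\geq i\ \text{ for all }p\in B.
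\]
Writing preserves this, since $B$ does not depend on the new variable and $\mathrm{pos}$ does not decrease. Seeking $c$ blocks if no $j\geq i$ has $c_j=c$. Otherwise it restores the invariant with the least such $j$ as the front.

Implement sending $c$ as writing $c$ and then $\#$, and receiving $c$ as seeking $c$ and then $\#$. This is a queue that loses just the letters in front of the first $c$. These are the fewest losses that permit the reception, so the machine executes exactly the sequences of rules that the lossy system can execute. Different queues use disjoint variables and do not interfere.

The next statement is a form of the argument in \cite{AJ96,May03}.

\begin{prop}\label{prop:loop}
From a Turing machine $Z$ and a word $w$ we can construct a lossy channel system, started on $n$ blanks, with the following properties. If $Z$ does not accept $w$, there is no infinite run for any $n$. If $Z$ accepts $w$ in $t$ steps and $n\geq t+|w|+2$, there is an ultimately periodic infinite run.
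\end{prop}

\begin{proof}
The system appends an end marker and works in passes. A pass receives letters up to the marker and sends one letter after each one received. Letters carry the parity of the pass, so a pass cannot read its own output and is finite. A phase begins with a pass that writes the initial configuration on $w$, with all cells unticked. Each further pass performs one step of $Z$, guessing and checking left moves, and ticks one more cell. The system blocks if it runs out of space or of unticked cells. It starts a new phase when $Z$ accepts.

The second property is clear. In an infinite run, the length of the queue after a send never increases, so losses eventually stop. Phases are finite, so some complete phase has no losses. That phase is an accepting computation.
\end{proof}

\begin{thm}\label{thm:undec}
Over a proper semi-effective presentation, computable realizability is undecidable for specifications $\Alw\alpha\vee\Ev\beta$ and for specifications $\Alw\alpha\wedge\Ev\beta$, where $\alpha,\beta$ are past formulas. For safety specifications it is not multiply recursive.
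\end{thm}

\begin{proof}
For the last claim, simulate a lossy channel system and add a final rule that entering the target state loses. By Proposition~\ref{prop:sim}, $\Alw\neg\lost$ is computably realizable iff the target is unreachable.

For the others, take a machine that first loops, sending blanks, and may at some point leave the loop for the system of Proposition~\ref{prop:loop}. Call the steps of this loop \emph{pumping}. If $Z$ accepts $w$, some computable infinite run leaves the loop. Otherwise no infinite run does. By Proposition~\ref{prop:sim},
\[
\Alw\,\mathsf{pumping}\ \vee\ \Ev\,\won
\]
is computably realizable iff $Z$ does not accept $w$.

For the conjunction, add an input flag and let the past formula $\eta$ say that it was up at time $0$. Add a final rule: at a pumping step with $y$ down, the play is won if $\eta$ holds and lost otherwise. Consider
\[
\Alw\,\neg\lost\ \wedge\ \Ev\left(\won\vee\neg\eta\right).
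\]
Suppose $Z$ does not accept $w$. Use the program of (a), and at a pumping step $t$ put $y$ up unless $\eta$ is observed within $t$ steps of computation. It never loses. If $\eta$ holds it wins, because endless pumping is eventually stopped and every other run is finite.

Suppose $Z$ accepts $w$. Use the inputs of (b) for a computable infinite run that leaves the loop. Raise the new flag once $y$ has been seen up at all the finitely many pumping steps. If this never happens, $\eta$ is false and the play is lost at a pumping step. If it happens, $\eta$ is true, the new rule never applies, and the play is never won.
\end{proof}

\subsection{Ordinals}

Flag machines can also store and compare ordinals below $\varepsilon_0$. Put $\omega_0=1$ and $\omega_{j+1}=\omega^{\omega_j}$, and fix $d\geq1$.

There is one \emph{term} of level $0$, with value $0$. A term of level $j>0$ is a list of terms of level $j-1$. The empty list has value $0$. The list $S::L$, obtained by prepending $S$ to $L$, has value
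\[
|S::L|=\omega^{\mu}+|L|,\qquad\text{where $\mu$ is the largest value of an entry of }S::L.
\]
Cantor normal form represents each ordinal below $\omega_d$ by a term of level $d$. The \emph{size} of a term is its total number of entries at all levels.

\paragraph{Storing a term.} A machine produces a list by starting from the empty list and repeatedly producing an entry and prepending it. The recursion has depth $d$, so finite control suffices, and it can also keep the parities of the lengths. Let $R_0=\bot$. Starting a list of level $j$ sets $R_j$ to $\bot$. Prepending an entry sets
\[
R_j:=\begin{cases}
(j,\text{new length}\bmod2)&\text{if }(a_t,a'_t)=(0,0),\\
R_{j-1}&\text{if }(a_t,a'_t)=(1,0),\\
R_j&\text{if }(a_t,a'_t)=(0,1),\\
\bot&\text{if }(a_t,a'_t)=(1,1).
\end{cases}
\]
A finished term of level $d$ is \emph{stored} by copying $R_d$ to $R_{d+1}$.

Define the tree of $S::L$ to have a root labelled $(j,\text{length}\bmod2)$, with the trees of $S$ and $L$ above it. Empty lists and the term of level $0$ have no nodes. Consider the finite poset of assignments to the variables on which $R_j$ depends, labelled by $R_j$. Its points not labelled $\bot$ admit homomorphisms to and from the tree of the current list. This follows by induction, since before prepending, $R_j$ and $R_{j-1}$ depend on disjoint variables. In one direction the first three cases go to the root and the two subtrees. In the other the root goes to $\mathbf{0}$, and each subtree goes to its own case with the remaining variables $0$.

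\paragraph{Comparing with the stored term.} On the poset labelled by $R_{d+1}$, define $r_0=0$ and
\[
r_j^{c}(p)=\max\left(\{0\}\cup\left\{\omega^{r_{j-1}(u)}+r_j^{1-c}(u)\ \middle|\ u\geq p\text{ is labelled }(j,c)\right\}\right),\qquad r_j=\max(r_j^0,r_j^1).
\]
So $r_j(p)$ is the largest sum $\sum_i\omega^{r_{j-1}(u_i)}$ over chains $p\leq u_1<u_2<\cdots$ of level $j$ with alternating parities. These functions are antitone, whence $r_j(u)<\omega^{r_{j-1}(u)+1}$.

The same definition applies to trees, and homomorphisms do not decrease it. In the tree of a list of level $j$, the nodes of level $j$ form one alternating chain. By induction, $r_{j-1}$ at its $i$th node is the largest value of an entry in position $i$ or later. Hence $r_j$ at the root is the value of the list. It follows that $r_d(\mathbf{0})$ is the value of the stored term.

While producing a new term, the machine keeps regions $[r_j^{c}\rhd|L|]$ and $[r_{j-1}\rhd\mu]$ for each $j,c$ and each ${\rhd}\in\{\geq,>\}$. Here $L$ is the current list of level $j$ and $\mu$ is the largest value of its entries. For the empty list, $[r_j^{c}\geq0]$ is everything and $[r_j^{c}>0]=\Diamond(R_{d+1}=(j,c))$. The region $[r_{j-1}\rhd\mu]$ is the running intersection, over the entries $S$, of $[r_{j-1}^{0}\rhd|S|]\vee[r_{j-1}^{1}\rhd|S|]$. For $j=1$ it is a constant. After $\mu$ has been updated for a new entry $S$,
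\[
[r_j^{c}\rhd|S::L|]=\Diamond\Big(R_{d+1}=(j,c)\wedge\big([r_{j-1}>\mu]\vee\big([r_{j-1}\geq\mu]\wedge[r_j^{1-c}\rhd|L|]\big)\big)\Big).
\]
This holds because sums $\omega^{\gamma}+\xi$ with $\xi<\omega^{\gamma+1}$ compare lexicographically in $(\gamma,\xi)$. All these sets are downward closed, so each update is an instruction $B:=\Diamond\theta$, with spare regions for temporary values. When the new term $S$ is finished, the machine tests $[r_d>|S|]$. The test passes iff $|S|$ is less than the stored value.

Recall the Hardy functions $H_0(n)=n$, $H_{\gamma+1}(n)=H_{\gamma}(n+1)$, and $H_{\gamma}(n)=H_{\gamma[n]}(n)$ for limit $\gamma$. Here $(\xi+\omega^{\zeta+1})[n]=\xi+\omega^{\zeta}n$, and $(\xi+\omega^{\zeta})[n]=\xi+\omega^{\zeta[n]}$ for limit $\zeta$. Put also $(\gamma+1)[n]=\gamma$. Each $H_{\gamma}$ is increasing. The running time of any machine that PA proves total is eventually below some $H_{\gamma}$ with $\gamma<\varepsilon_0$ \cite{BW87}.

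\begin{thm}\label{thm:eps}
Fix a proper semi-effective presentation. Every language decidable in time $H_{\omega_{f(n)}}(f(n))$, with $f$ elementary, reduces in elementary time to computable realizability of guarantee specifications. Consequently no algorithm for this problem is provably total in PA.
\end{thm}

\begin{proof}
Let $Z$ accept the complement of the language within this time. Given $w$, put $d=f(|w|)+1$. The flag machine stores $\omega_{d-1}$, which has size $d$, and sets a counter $n$ to $d+1$. Counters are queues over one letter. The machine then repeats the following round.
\begin{enumerate}
\item Square $n$ by the usual nested transfer loops. Without zero tests, these loops terminate in every run and give exactly $n^2$ in some run.
\item Produce a term, paying one unit of a copy of $n$ for each entry it begins.
\item Test that its value is less than the stored one, and store it.
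\end{enumerate}
Between rounds it may instead start the system of Proposition~\ref{prop:loop} on up to $n+|w|+2$ blanks.

Each round is finite and the stored ordinal decreases. So if $Z$ does not accept $w$, there is no infinite run. On the other hand, a round can pass from $(\gamma,n)$ to $(\gamma[n],n^2)$ whenever $\gamma>0$ has size at most $n$, because $\gamma[n]$ then has size at most $n^2$. Since $H_{\gamma}(n)\leq H_{\gamma[n]}(n^2)$, these rounds reach $\gamma=0$ with $n\geq H_{\omega_{d-1}}(d+1)$. So if $Z$ accepts $w$, there is a computable infinite run. By Proposition~\ref{prop:sim}, $\Ev\,\won$ is computably realizable iff $w$ is in the language.

By the time hierarchy theorem for these bounds (see \cite{Sch16}), some such language is not decidable in time $H_{\gamma}$ for any $\gamma<\varepsilon_0$. A provably total algorithm composed with the reduction would decide it in such a time.
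\end{proof}

\section{Application}\label{sec:app}

Let $\mathcal{T}$ be a consistent c.e.\ classical theory that interprets Robinson arithmetic. We use one standard fact (see the proof of \cite[Theorem 17]{AS19}): from a machine $e$ we can compute a sentence $\chi_e$ that $\mathcal{T}$ proves if $e$ outputs $1$ and refutes if $e$ outputs $0$. Number the sentences by all of $\mathbb{N}$ and use them as names for the LTA of $\mathcal{T}$.

\begin{prop}\label{prop:lta}
This is a total and proper semi-effective presentation of the countable atomless Boolean algebra.
\end{prop}

\begin{proof}
Let $c$ be a sentence and let $E_0,E_1$ be c.e.\ events. By the recursion theorem there is a machine $e$, computable from these, that waits for the first of four events:
\begin{itemize}
\item on $E_0$ it outputs $0$, and on $E_1$ it outputs $1$;
\item on a refutation of $c\wedge\chi_e$ it outputs $1$, and on a refutation of $c\wedge\neg\chi_e$ it outputs $0$.
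\end{itemize}
Suppose $c$ is consistent with $\mathcal{T}$. Neither of the last two events can come first, since $\mathcal{T}$ would then refute $c$. So if only $E_0$ occurs among $E_0,E_1$, then $\chi_e$ is refutable. If only $E_1$ occurs, it is provable. If neither occurs, both $c\wedge\chi_e$ and $c\wedge\neg\chi_e$ are consistent. In particular the algebra is atomless.

By quantifier elimination, the type of a tuple in an atomless algebra is given by its nonempty set of nonzero minterms. Let $\tau\sqsubseteq\tau'$ mean that every minterm that is zero in $\tau$ is zero in $\tau'$. Restrictions are monotone, and (O) holds because refutability is c.e.

For (E), take $\bar a$ and a chain $C$. For each minterm $c$ of $\bar a$, let $E_0$ be the event that some member of $C$ says $c\wedge b=0$, and $E_1$ that some member says $c\wedge\neg b=0$. Let $e(c)$ be the machine above, and return $b=\bigvee_c\left(c\wedge\chi_{e(c)}\right)$. Suppose $\max C$ restricts to $\tp(\bar a)$. If $c$ is inconsistent, both its halves are zero, as $\max C$ requires. If $c$ is consistent, at most one of $E_0,E_1$ occurs, and $b$ splits $c$ as $\max C$ requires.
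\end{proof}

\begin{cor}\label{cor:lta}
Over the LTA of $\mathcal{T}$, computable realizability of safety specifications and of guarantee specifications is decidable, and realizing programs can be constructed. The answer does not depend on $\mathcal{T}$. Theorems~\ref{thm:undec} and~\ref{thm:eps} apply to this algebra.
\end{cor}

\begin{proof}
Combine Proposition~\ref{prop:lta} with Corollary~\ref{cor:dec}. The forests depend only on the ordered sets of types.
\end{proof}

Return to (\ref{eq:ex}). For the first specification, the response that splits $x$ whenever it is nonzero, and keeps $y\leq x$, is monotone and safe. The second describes a gatekeeper that must stay consistent and adopt every consistent command. Here $A_0^{+}$ contains the chain from the type $0<x<1$ to the type $x=0$. A safe response must say $y\wedge\neg x=0$ at the start of this chain. By monotonicity it says so at the end, where this forces $y=0$. So no program exists.

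A finite horizon is a special case of safety. We can therefore also decide which sentences $\forall x_0\exists y_0\cdots\forall x_n\exists y_n\,\delta$ of Boolean algebra have Skolem functions that are computable on the sentences of $\mathcal{T}$: take $\ell=n$ and require $\delta$ at time $n$.

Our second example is exact real computation. Name a computable real by an index of a c.e.\ set of open rational intervals that all contain it and include arbitrarily short ones. The computable reals form a countable dense order without endpoints, so they are $\omega$-categorical.

\begin{prop}
This is a proper semi-effective presentation. So computable realizability over the ordered computable reals is decidable for safety specifications, and Theorem~\ref{thm:undec} applies.
\end{prop}

\begin{proof}
Let $\tau\sqsubseteq\tau'$ mean that every strict inequality of $\tau$ belongs to $\tau'$. Then (O) is clear. For (E), we describe the enumeration that names $b$. Let $\tau$ be the largest member of $C$ found so far, and let $I$ be the set of $i$ for which $\tau$ says $b=a_i$. This set only shrinks. While it is nonempty, emit every interval that is verified to contain all the $a_i$ with $i\in I$. If it becomes empty, search for a rational that lies in the finitely many intervals already emitted and satisfies the inequalities that $\tau$ prescribes between $b$ and $\bar a$. Then emit all intervals around that rational.

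Suppose $\max C$ restricts to $\tp(\bar a)$. If $I$ stays nonempty, its final members have one common value, and we have named it. Otherwise let $l$ and $r$ be the greatest prescribed lower bound and the least prescribed upper bound, possibly infinite. Then $l<r$. Let $U$ be the intersection of the emitted intervals. Either $U$ is the whole line, or it contains the $a_i$ for the last nonempty $I$. In the latter case each lower bound is one of these $a_i$ or lies below them, and symmetrically for upper bounds. Thus $l<\sup U$ and $\inf U<r$, so the search succeeds. Later members of $C$ keep all the strict inequalities, so $\tp(\bar a,b)=\max C$.
\end{proof}

\section{Related Work}

The following lines of work are the closest to ours.
\begin{enumerate}
\item Synthesis with data: the logic, the use of complete types, and the proposal to compute on an LTA are from \cite{Asor26}. Earlier decidability results cover dense orders and related domains \cite{EFK21,BP22}, and decidable theories without lookback \cite{RS23}. Computability of functions defined by register transducers is decided in \cite{EFLR22}. In these works the tests on data can be evaluated. To our knowledge, the existence of a computable controller had not been decided when the tests are only semi-decidable.
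\item Algebras of sentences: the LTAs considered here are all computably isomorphic \cite{PK67}, which already explains why the answer does not depend on $\mathcal{T}$. Proposition~\ref{prop:lta} is a Rosser argument of a familiar kind, close to Montagna's uniform finite precompleteness \cite{Mon82}. Computable density functions that also respect provable equivalence are built in \cite{SV14,AS19}. Those papers construct particular functions, whereas we decide which specifications have one, without requiring that equivalence be respected. Computable Skolem functions for general first-order theories are studied in \cite{CA22}. Treating constructions of c.e.\ sets as games goes back to Lachlan \cite{Lac70}.
\item Labelled forests: the homomorphism order is used by Hertling \cite{Her93} and Selivanov \cite{Sel04} to classify finite-valued functions computed with boundedly many mind changes. We use forests as the knowledge states of a game, in place of the sets of states used for imperfect information \cite{Rei84}. The search in Proposition~\ref{prop:dec} follows the theory of well-structured systems \cite{FS01}.
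\item Unreliable machines: the lower bounds rest on lossy channels \cite{AJ96,May03,CS08}. Verification problems of complexity $\varepsilon_0$ are known, for example for priority channels \cite{HSS14}, and driving a reduction by a Hardy computation is standard there. The flag machines and their encoding of ordinals are what connect these methods to our problem.
\end{enumerate}

\section{Conclusion}

A system that computes on the sentences of arithmetic cannot test consistency. We can nevertheless decide which safety and guarantee specifications it can meet, and build it from Rosser sentences. One conjunction or disjunction of the two kinds is already undecidable, although realizability by arbitrary functions is decidable for the whole logic \cite{Asor26}.

We have not proved matching complexity upper bounds, and we have not treated programs that must respect provable equivalence. Proposition~\ref{prop:lta} also does not cover pure first-order logic, whose valid and unsatisfiable sentences are separated by evaluation in a one-element structure.

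\end{document}
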